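# The Exact Price of Private Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Private training depends on good features much more than ordinary training does. Feature learning theory has studied this by following one optimizer on one network for one data distribution. We determine the best test error that *any* $(\varepsilon,\delta)$-differentially private learner can reach, on multi-patch data in which an *arbitrary* low-dimensional signal is hidden in high-dimensional Gaussian noise. In the over-parameterized, weak-signal limit, the optimal error is an explicit function of $n\cdot\mathrm{SNR}^2\cdot m(\varepsilon)$, where $m$ has a closed form and does not depend on $\delta$. The lower bound comes from a signal-noise decomposition valid for all learning algorithms: a trained model can do no better than one noisy linear layer, whose gain is determined by the training noise it memorized. The upper bound is attained by a single polynomial-time learner that does not know the signal distribution and is private on every dataset. At the same sample size, noisy gradient descent with Gaussian-mechanism accounting gains nothing from the data, on any architecture.

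## 1 Introduction

Differential privacy (DP) (Dwork et al., 2006) is the standard guarantee for models trained on sensitive data, and DP-SGD (Abadi et al., 2016) is the standard way to obtain it. Its cost in accuracy depends heavily on how inputs are represented. Handcrafted or pre-trained features recover much of the loss (Tramèr & Boneh, 2021).

Ding et al. (2025) proposed to explain this through the signal-to-noise ratio (SNR) of multi-patch data. They split the filters of a two-layer CNN, trained by noisy gradient descent (NoisyGD), into learned signal and memorized noise. From sufficient conditions for each part to dominate, they argue that private training needs stronger features. Such an analysis cannot tell whether the requirement comes from privacy or from the chosen network, optimizer and signal. We address the question behind it: *given features of a certain quality, how accurate can a private learner be?*

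We consider inputs $X=\rho VZ+\Xi$ with $P$ patches of dimension $d$. Here $V$ is an unknown dictionary of $k$ features, $\Xi$ is Gaussian noise, and $\rho$ is the SNR. The latent code $Z$ and the label have an arbitrary joint law $\mathcal D$. With $\Phi$ the standard normal distribution function, define
$$t_\varepsilon=\Phi^{-1}\Big(\frac{e^\varepsilon}{1+e^\varepsilon}\Big),\qquad m(\varepsilon)=(e^\varepsilon-e^{-\varepsilon})\,\Phi'(t_\varepsilon).$$
For example, $m(1)\approx0.78$. Let $R_{\mathcal D}(\tau)$ be the error of the best noisy linear layer with budget $\tau$ (Definition 3.3).

**Theorem 1.1 (Informal).** *Fix $\varepsilon$. Let $d\gg n^2\log n$, let $\delta$ be suitably small, and let $n\rho^2m(\varepsilon)\to\tau$. For every $\mathcal D$:*

- *No $(\varepsilon,\delta)$-DP learner has test error below $R_{\mathcal D}(\tau)-o(1)$.*
- *One polynomial-time $(\varepsilon,\delta)$-DP learner, which does not know $\mathcal D$, has test error $R_{\mathcal D}(\tau)+o(1)$.*

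**Corollary 1.2 (Informal).**

- *However complicated the labeling rule is, private learning takes place at sample sizes of order $\mathrm{SNR}^{-2}$. Without privacy, one example can suffice.*
- *On every architecture, NoisyGD with Gaussian-mechanism accounting needs more data by a factor $\Omega(\sqrt{\log(1/\delta)})$.*

Our contributions are as follows.

- We extend the signal-noise decomposition from gradient descent to all learners. When every patch is noisy, signal learning and noise memorization are not competing outcomes, because the first is an average of the second.
- We prove a finite-sample lower bound for all private learners, with no restriction on the output classifier and with the exact constant.
- We attain it with a new release mechanism, which tilts each example's pre-activation by a bounded factor instead of shifting it.

## 2 Related Work

**Theory on Differentially Private Learning.** For two Gaussian clusters, the order $1/(\varepsilon\rho^2)$ is already visible in earlier work. Private large-margin learners achieve it up to logarithms (Nguyen et al., 2020). Feldman et al. (2025), building on Brown et al. (2021), prove a memorization lower bound that yields this order at $\rho\asymp d^{-1/4}$. Feldman et al. (2026) obtain memorization bounds for mean estimation, selection and rank-one PCA. These are the closest lower bounds to ours. They treat individual problems up to constant factors, whereas we obtain the whole error curve for every latent distribution.

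Exact high-dimensional errors are known for particular mechanisms (Dwork et al., 2024). Gaussian noise is asymptotically optimal within certain classes of additive mechanisms (Dong et al., 2021; Wei et al., 2026). Our noise depends on the data and lies outside those classes.

**Feature Learning Theory.** Patch models and the signal-noise decomposition come from Allen-Zhu & Li (2020) and Cao et al. (2022). Ding et al. (2025), Shi et al. (2025), Xu & Chen (2026) and Zhang et al. (2026) study private gradient methods on two-layer networks in such models. Their results concern those methods and do not identify the optimum over all private learners.

**Techniques.** Our memorization matrix is a conditional version of the fingerprinting statistic (Bun et al., 2014; Dwork et al., 2015). The decomposition uses Föllmer's drift (Föllmer, 1985; Lehec, 2013). The decoupling step combines Maurey–Pisier interpolation (Pisier, 1986) with the information bound of Russo & Zou (2016). The threshold tilt is the idea behind the local randomizers PrivUnit and PrivUnitG (Bhowmick et al., 2018; Asi et al., 2022). Here all $n$ tilts act on one shared Gaussian matrix.

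We also use propose-test-release (Dwork & Lei, 2009) and the exponential mechanism (McSherry & Talwar, 2007). Pairwise filtering appears in Tsfadia et al. (2022). The stability of our filter is the classical alternating-path property of greedy matching.

## 3 Preliminaries

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{\max}$ for the largest absolute entry. A *standard Gaussian* matrix has independent $N(0,1)$ entries, and $G$ always denotes one.

**Definition 3.1 (Data Distribution).** Let $\mathcal D$ be a law on pairs $(Z,y)\in\mathbb R^{k\times P}\times\mathcal Y$, with $\mathcal Y$ finite, $\|Z\|\le1$, and $\Sigma=\mathbb E ZZ^\top$ invertible. A standard Gaussian dictionary $V\in\mathbb R^{d\times k}$ is drawn once. Each example $(X,y)$ is then generated independently:

1. Draw $(Z,y)\sim\mathcal D$.
2. Draw a standard Gaussian $\Xi\in\mathbb R^{d\times P}$ and set $X=\rho VZ+\Xi$.

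The columns of $X$ are the patches. Invertibility of $\Sigma$ only fixes the latent dimension. The choice $Z=[y,0]$ gives the model of Ding et al. (2025) with isotropic noise on both patches. Some noise on the signal patch is needed for a threshold that applies to all algorithms. Otherwise all examples contain the same vector up to sign, and propose-test-release can publish it at any SNR.

**Learner Model.** A learner $\mathcal A$ is any measurable randomized map from a sequence $S$ of examples to a possibly randomized classifier $h$. The training set has $N\sim\mathrm{Poisson}(n)$ examples, since its size is not public under the definition below. We write $\mathrm{Err}(\mathcal A)$ for the probability that $h$ misclassifies a fresh example, averaged over $V$, $S$ and $h$.

**Definition 3.2 (Differential Privacy).** Two datasets are neighbors if one is obtained from the other by deleting one example. A learner is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(S)\in E)\le e^\varepsilon\,\mathbb P(\mathcal A(S')\in E)+\delta$ for all neighbors $S,S'$ and all events $E$.

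This is required for all datasets, whether or not they resemble Definition 3.1.

**Definition 3.3 (Noisy Linear Layer).** For $A\in\mathbb R^{r\times k}$, let $B(A)$ be the Bayes error of predicting $y$ from $(AZ+G,\ Z^\top Z)$. Set
$$\mathcal K_r=\big\{\mathbb E[\phi(Z)Z^\top]\ :\ \phi:\mathbb R^{k\times P}\to\mathbb R^{r\times P},\ \|\phi(Z)\|\le1\big\},\qquad R_{\mathcal D}(\tau)=\min_{A\in\tau\mathcal K_k}B(A).$$

Here $AZ+G$ models the response of $r$ convolutional filters, and $\phi(Z)$ is the weight that a training example receives in them. The matrix $Z^\top Z$ is available for free, because the patches of one input can be compared without any training.

## 4 Main Results

We first measure memorization in a way that does not refer to weights.

**Definition 4.1.** The *memorization matrix* of a learner is
$$M=\mathbb E\Big[\sum_{i=1}^N\Xi_iZ_i^\top\ \Big|\ h,V\Big]\in\mathbb R^{d\times k}.$$

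It records what the model reveals about the training noise to someone who already knows the features.

**Lemma 4.2 (Signal-noise decomposition).** *For every learner, on an enlarged probability space with a filtration $(\mathcal F_s)$,*
$$\rho V=A+\rho G,\qquad A=\rho^2\int_0^1\mathbb E[M\mid\mathcal F_s]\,ds,$$
*where $G$ is standard Gaussian and independent of $h$.*

The matrix $A$ may depend on $G$, and a nonlinear classifier could try to exploit this. When the SNR is small, it gains almost nothing by doing so.

**Proposition 4.3.** *Let $\mathcal C\subset\mathbb R^{d\times k}$ be nonempty, closed, convex, and contained in the ball of radius $\tau$. Every learner satisfies*
$$\mathrm{Err}(\mathcal A)\ \ge\ \inf_{A\in\mathcal C}B(A)-2\rho\tau-\mathbb E\,\mathrm{dist}(\rho^2M,\mathcal C).$$

For $\mathcal C=\{0\}$, this says that the improvement over $R_{\mathcal D}(0)$ is at most $\rho^2\,\mathbb E\|M\|$. No signal is learned unless noise is memorized.

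### 4.1 Feature Signal Learning

**Condition 4.4.** The quantities $k,P,\mathcal Y$ and $\varepsilon>0$ are fixed. As $n\to\infty$:

- $n\rho^2m(\varepsilon)\to\tau\in(0,\infty)$;
- $d/(n^2\log n)\to\infty$;
- $\delta\sqrt d\to0$ and $\log(1/\delta)=o(\sqrt n)$.

For instance, $d=n^4$ and $\delta=1/d$ are allowed.

**Theorem 4.5.** *Under Condition 4.4, there is a sequence of polynomial-time $(\varepsilon,\delta)$-DP learners $\mathcal A_n$, not depending on $\mathcal D$, such that for every $\mathcal D$,*
$$\limsup_{n\to\infty}\mathrm{Err}(\mathcal A_n)\le R_{\mathcal D}(\tau).$$

The learner may use the parameters in Condition 4.4, and it has two stages. The first uses a vanishing fraction of the data to estimate latent codes and choose $\phi$. These estimates are never published. The second uses the remaining inputs, without labels, to release $k$ filters.

If an example is absent, its pre-activation under the filters is nearly Gaussian. The Gaussian mechanism shifts this pre-activation when the example is added. The resulting likelihood ratio is unbounded, which costs a factor $\sqrt{\log(1/\delta)}$. We instead multiply the density by a factor in $[e^{-\varepsilon},e^\varepsilon]$, which can move the mean by $m(\varepsilon)$.

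### 4.2 Data Noise Memorization

No private learner can memorize more than this.

**Theorem 4.6.** *For any values of the parameters, put $\tau=n\rho^2m(\varepsilon)$ and*
$$\eta=3t_\varepsilon n^{-1/4}+2\delta\big(\sqrt{dP}+t_\varepsilon\big).$$
*Every $(\varepsilon,\delta)$-DP learner, even one that knows $\mathcal D$, satisfies*
$$\mathbb E\,\mathrm{dist}\big(M/n,\ m(\varepsilon)\mathcal K_d\big)\le\eta,\qquad \mathrm{Err}(\mathcal A)\ge R_{\mathcal D}(\tau)-2\rho\tau-n\rho^2\eta.$$

The error terms do not depend on $k$ or $\mathcal D$, and they vanish under Condition 4.4. Since $R_{\mathcal D}$ is continuous (Lemma A.1), the two theorems give our main result.

**Corollary 4.7 (Exact optimal error).** *Under Condition 4.4, for every $\mathcal D$,*
$$\lim_{n\to\infty}\ \inf_{\mathcal A\ (\varepsilon,\delta)\text{-DP}}\mathrm{Err}(\mathcal A)=R_{\mathcal D}(\tau).$$

The decomposition also limits training with Gaussian noise.

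**Corollary 4.8.** *Suppose $\mathrm{KL}(\mathcal A(S^+)\,\|\,\mathcal A(S))\le\mu^2/2$ whenever $S^+$ is $S$ with one example added. Then $\mathrm{Err}(\mathcal A)\ge R_{\mathcal D}(0)-n\rho^2\mu$.*

Consider $T$ steps of NoisyGD that add noise with multiplier $\sigma$ to the sum of clipped gradients. By the chain rule, the hypothesis holds with $\mu=\sqrt T/\sigma$, for any network and loss. Calibrating the run as a Gaussian mechanism forces $\mu=O(1/\sqrt{\log(1/\delta)})$ at fixed $\varepsilon$. Under Condition 4.4, its error is therefore at least $R_{\mathcal D}(0)-o(1)$, however large $\tau$ is.

## 5 Examples

**A universal threshold.** The choice $\phi(Z)=Z$ gives $A=\tau\Sigma$, and $A^{-1}(AZ+G)\to Z$ as $\tau\to\infty$. Approximating the Bayes rule by continuous rules shows that $R_{\mathcal D}(\tau)$ decreases to the Bayes error of predicting $y$ from $Z$. For example, let $Z$ be uniform on $\{\pm k^{-1/2}\}^k$ and let $y$ be the parity of its signs. Then $R_{\mathcal D}(0)=1/2$ and $R_{\mathcal D}(\tau)\le k\,\Phi(-\tau k^{-3/2})$. The degree of the parity does not affect the exponent of the SNR.

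**Rare and weak features.** Let $y$ be a uniform sign. Independently, choose feature $j$ with probability $\pi_j$ and choose a patch. That column of $Z$ is $ys_j\mathbf e_j$, with $0<s_j\le1$, and the other columns vanish. Then
$$R_{\mathcal D}(\tau)=\sum_j\pi_j\,\Phi(-\tau\pi_js_j^2).$$
Indeed, every $A\in\tau\mathcal K_k$ has $\|A\mathbf e_j\|\le\tau\pi_js_j$. This gives the lower bound even if $j$ and the patch are revealed. For equality, let $\phi(Z)$ have $y\mathbf e_1$ in the occupied column. Locate that column from $Z^\top Z$ and output the sign of the first filter.

For a single feature of strength one, the optimal private error is thus $\Phi(-n\rho^2m(\varepsilon))+o(1)$. Without privacy, one training example gives error $o(1)$, by equation (1) below.

## 6 Conclusion

We have determined the optimal private test error for every latent distribution in an over-parameterized patch model. Doubling the SNR is worth exactly four times the data, and one layer of noisy filters with a suitable readout is an optimal architecture. The exact result needs weak signal, fixed latent dimension and isotropic Gaussian noise. We have not determined the corresponding curves for pure DP or for neighbors defined by replacing an example.

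## A Support Lemmas

**Lemma A.1.** *The function $B$ is 1-Lipschitz and depends only on $A^\top A$. The set $\mathcal K_r$ is a compact convex subset of the unit ball, with support function $w(\Theta)=\mathbb E\|\Theta Z\|$. For every $r$, $\inf_{\tau\mathcal K_r}B\ge R_{\mathcal D}(\tau)$. Finally, $R_{\mathcal D}$ is nonincreasing and 1-Lipschitz.*

*Proof.* Gaussians with identity covariance are at total variation distance at most the distance between their means. Also $A^\top(AZ+G)$ is a sufficient statistic for $AZ+G$, and its conditional law involves only $A^\top A$. This proves the claims about $B$.

The set $\mathcal K_r$ is a continuous linear image of a weakly compact convex subset of $L^2$. Maximizing $\mathbb E\langle\phi(Z),\Theta Z\rangle$ pointwise gives $w(\Theta)\le\|\Theta\|$.

For $A\in\tau\mathcal K_r$, choose a contraction $Q:\mathbb R^r\to\mathbb R^k$ that is isometric on the range of $A$. Then $QA\in\tau\mathcal K_k$ and $B(QA)=B(A)$. The last claim follows because $B$ is 1-Lipschitz and $\mathcal K_k$ is a convex subset of the unit ball containing $0$. ∎

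**Lemma A.2.** *If $\mathbb E_{\mathsf Q}e^{aY}\le e^{a^2s^2/2}$ for all real $a$, then $|\mathbb E_{\mathsf P}Y|\le s\sqrt{2\,\mathrm{KL}(\mathsf P\|\mathsf Q)}$.*

*Proof.* The Donsker–Varadhan inequality gives $a\,\mathbb E_{\mathsf P}Y\le\mathrm{KL}(\mathsf P\|\mathsf Q)+a^2s^2/2$. Optimize over $a$. ∎

**Lemma A.3.** *Let $r_\varepsilon(u)=e^\varepsilon$ for $u>t_\varepsilon$ and $r_\varepsilon(u)=e^{-\varepsilon}$ otherwise. For $\gamma\sim N(0,1)$, we have $\mathbb E\,r_\varepsilon(\gamma)=1$ and $\mathbb E[\gamma\,r_\varepsilon(\gamma)]=m(\varepsilon)$.*

*Proof.* Use $\mathbb P(\gamma>t_\varepsilon)=1/(1+e^\varepsilon)$ and $\mathbb E[\gamma\mathbf 1_{\gamma>t}]=\Phi'(t)$. ∎

## B Decomposition

**Proof of Lemma 4.2.** Write $M^\circ=\sum_i\Xi_iZ_i^\top$. Let $V_s$ be $sV$ plus an independent matrix Brownian bridge. Then $(V_s)_{s\le1}$ is a standard Brownian motion ending at $V$. Put $\mathcal F_s=\sigma(h,(V_u)_{u\le s})$.

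Fix $s<s'$ and let
$$D=V_{s'}-V_s-(s'-s)\rho M^\circ.$$
Condition on $N$ and all $(Z_i,y_i)$. Then $D$, the path up to time $s$, and the inputs $X_i$ are jointly centered Gaussian. The matrix $D$ is uncorrelated with that path. Entries in different rows are independent, and within row $a$,
$$\mathrm{Cov}\big(D_{ab},(X_i)_{ap}\big)=(s'-s)\rho(Z_i)_{bp}-(s'-s)\rho(Z_i)_{bp}=0.$$
So $D$ is conditionally independent of the path and the data together. Hence $\mathbb E[D\mid\mathcal F_s]=0$.

Independence of the bridge gives $\mathbb E[M^\circ\mid\mathcal F_1]=M$. Thus the martingale $M_s=\mathbb E[M\mid\mathcal F_s]$ satisfies
$$\mathbb E[V_{s'}-V_s\mid\mathcal F_s]=(s'-s)\rho M_s.$$
It follows that $V_s-\rho\int_0^sM_u\,du$ is a continuous martingale with the quadratic covariation of standard Brownian motion. By Lévy's characterization it is an $(\mathcal F_s)$-Brownian motion, and so is independent of $\mathcal F_0=\sigma(h)$. Let $G$ be its value at time $1$. ∎

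**Lemma B.1 (Decoupling).** *Let $G,G',\Xi$ be standard Gaussian, and let $A$ be random with $\|A\|\le\tau$. Suppose $G$ is independent of $h$, and that $G'$, $\Xi$ and $(h,G,A)$ are mutually independent. For fixed $\|Z\|\le1$ and measurable $f$ with values in $[0,1]$,*
$$\big|\mathbb Ef(h,AZ+\rho GZ+\Xi)-\mathbb Ef(h,AZ+\rho G'Z+\Xi)\big|\le2\rho\tau.$$

*Proof.* Split $\Xi=\Xi'+\Xi''$ into independent parts with entry variance $1/2$. Let $\bar f(h,x)=\mathbb E_{\Xi''}f(h,x+\Xi'')$. Its derivative in a unit direction $u$ is $2\,\mathbb E_{\Xi''}[f(h,x+\Xi'')\langle u,\Xi''\rangle]$, so $\|\nabla\bar f\|\le1/\sqrt\pi$.

Put $G_\theta=G\cos\theta+G'\sin\theta$, with derivative $\dot G_\theta$. For each $\theta$, the variables $h,G_\theta,\dot G_\theta$ are independent. Let $Y^0=\rho G_\theta Z+\Xi'$ and $Y=AZ+Y^0$. Then
$$\frac{d}{d\theta}\mathbb E\bar f(h,Y)=\rho\,\mathbb E\langle\nabla\bar f(h,Y),\dot G_\theta Z\rangle.$$
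With $Y^0$ in place of $Y$, the inner product is centered Gaussian given $(h,Y^0)$, with variance at most $1/\pi$. Conditioning on $(h,G,G',A)$ and using convexity of relative entropy,
$$\mathrm{KL}\big((h,Y,\dot G_\theta)\,\|\,(h,Y^0,\dot G_\theta)\big)\le\mathbb E\|AZ\|^2\le\tau^2.$$
Lemma A.2 bounds the absolute derivative by $\rho\tau\sqrt{2/\pi}$. Integrate over $[0,\pi/2]$. ∎

**Proof of Proposition 4.3.** Take $A,G$ from Lemma 4.2, and let $\bar A$ be the projection of $A$ onto $\mathcal C$. Distance to $\mathcal C$ is convex, so Jensen's inequality gives $\mathbb E\|A-\bar A\|\le\mathbb E\,\mathrm{dist}(\rho^2M,\mathcal C)$.

A test input equals $AZ+\rho GZ+\Xi$, where $(Z,y,\Xi)$ is independent of $(h,G,A)$. Replacing $A$ by $\bar A$ changes the error by at most $\mathbb E\|A-\bar A\|$. By Lemma B.1, applied given $(Z,y)$, replacing $G$ by an independent $G'$ then changes it by at most $2\rho\tau$.

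The rows of $G'Z$ are independent $N(0,Z^\top Z)$ vectors. The modified input can therefore be generated from $(\bar AZ+\Xi,\ Z^\top Z)$. Given $(h,\bar A)$, the error on it is at least $B(\bar A)$. ∎

## C Signal Learning

**Parameters.** Fix $\beta,\lambda\in(0,1/2)$ and a finite list $\mathcal L$ of Lipschitz pairs $(\psi,g)$. Here $\psi$ maps $\mathbb R^{k\times P}$ into its unit ball, and $g$ maps $\mathbb R^{k\times P}\times\mathbb R^{P\times P}$ to probability vectors on $\mathcal Y$. Put
$$\nu=\beta n,\quad \varepsilon'=(1-\beta)\varepsilon,\quad m'=(1-\beta)m(\varepsilon'),\quad \tau'=\frac{(1-\beta)m'\tau}{m(\varepsilon)},\quad L=\log\frac n\delta=o(\sqrt n).$$
All $O(\cdot)$ and $o(\cdot)$ terms may depend on these choices and on the sequence in Condition 4.4. They are uniform over datasets in privacy statements, and over all $\mathcal D$ with $\Sigma\succeq\lambda I$ in accuracy statements.

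Write $\mathsf P\approx_a\mathsf Q$ if $\mathsf P(E)\le e^{a+o(1)}\mathsf Q(E)+O(e^{-L})$ for all $E$, and conversely. This relation survives mixing and post-processing, and indices add along a chain of bounded length. For large $n$, having $\approx_{\varepsilon'}$ on all neighbors implies $(\varepsilon,\delta)$-DP.

To *test* a statistic $s\ge0$ means to continue only if $s<1$ and $s+\mathrm{Laplace}(1/(2L))<1/2$. Otherwise the learner outputs a fixed classifier.

**Lemma C.1.** *Suppose $\min(s,1)$ changes by $O(1/n)$ between neighbors. Suppose also that the continuations satisfy $\approx_a$ whenever both neighbors have $s<1$. Then the tested procedures satisfy $\approx_a$. If $s=o(1)$, the test passes with probability $1-o(1)$.*

*Proof.* If both statistics are below $1$, the probabilities of passing and of failing change by factors $e^{O(L/n)}$. Otherwise both runs pass with probability $O(e^{-L})$. The last claim holds since $L\to\infty$. ∎

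Next define a smoothed threshold,
$$b(u)=\mathbb E\,r_{\varepsilon'}\Big((1-\beta)u+\sqrt{1-(1-\beta)^2}\,\gamma\Big)-1.$$
It is Lipschitz and $1+b\in[e^{-\varepsilon'},e^{\varepsilon'}]$. Lemma A.3 gives $\mathbb Eb(\gamma)=0$ and $\mathbb E[\gamma b(\gamma)]=m'$. For $\|\phi\|\le1$, let $q_\phi$ be the standard Gaussian density on $\mathbb R^{k\times P}$ multiplied by
$$1+\|\phi\|\,b\big(\langle u,\phi\rangle/\|\phi\|\big).$$
This factor is taken to be $1$ at $\phi=0$, and always lies in $[e^{-\varepsilon'},e^{\varepsilon'}]$. Thus $q_\phi$ is a sub-Gaussian probability density with mean $m'\phi$.

**Lemma C.2.** *Let $e_j\sim q_{\phi_j}$ and $e_j'\sim q_{\phi_j'}$ be independent, and let $a_j$ be deterministic. Put $s_j=\|\phi_j-\phi_j'\|+\|a_j\|$. If $\sum_js_j^2=O(1/n)$, then $(e_j)_j\approx_0(e_j'+a_j)_j$.*

*Proof.* The function $\log q_\phi(u)$ is continuous, and away from $\phi=0$ its gradient in $(\phi,u)$ is $O(1+\|u\|)$. So the $j$th log-likelihood ratio satisfies $|\ell_j(u)|=O(s_j(1+\|u\|))$. Under $q_{\phi_j}$ it has sub-Gaussian norm $O(s_j)$, and
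$$0\le\mathbb E\ell_j=\mathbb E[\ell_j+e^{-\ell_j}-1]\le\mathbb E[\ell_j^2e^{|\ell_j|}]=O(s_j^2).$$
Hence $\sum_j\ell_j=O(\sqrt{L/n})$ outside probability $O(e^{-L})$. The reverse direction is symmetric. ∎

The learner sends each example independently to the first stage with probability $\beta$, and otherwise to the second.

For accuracy we use the following event. Index all training and test patches by $a$, with latent columns $z_a$. Given the latents, the rows of the data matrix are independent Gaussian vectors. By Bernstein's inequality and a union bound, with probability $1-o(1)$ we have $N\le2n$ and
$$\langle x_a,x_b\rangle/d=\mathbf 1_{a=b}+\rho^2\langle z_a,z_b\rangle+o(\rho^2)\quad\text{uniformly in }a,b.\tag{1}$$
Indeed, the error is $O(\sqrt{\log n/d})=o(1/n)$.

### C.1 First Stage

Let $\kappa(X,X')$ be $X^\top X'/(\rho^2d)$, and let $\mathrm{gr}(X)$ be $(X^\top X/d-I)/\rho^2$, both clipped entrywise to $[-1,1]$. Concatenate the $n_1$ first-stage inputs into $X_{\rm ref}$. Let $K=\kappa(X_{\rm ref},X_{\rm ref})/\nu$, with singular values $\sigma_1\ge\sigma_2\ge\cdots$, padded by zeros.

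1. Test
$$s_1=\max\Big\{0,\ \frac{n_1}\nu-1,\ \frac{4(\lambda^2-\sigma_k^2)}{3\lambda^2},\ \frac{16\sigma_{k+1}^2}{\lambda^2}\Big\}.$$
Passing guarantees $n_1<2\nu$, $\sigma_k>\lambda/2$ and $\sigma_{k+1}<\lambda/4$.

2. Let $Q$ contain orthonormal eigenvectors for the $k$ eigenvalues of $K$ of largest magnitude. Put $\zeta(X)=\nu^{-1/2}Q^\top\kappa(X_{\rm ref},X)$.

3. Draw independent Haar orthogonal $k\times k$ matrices $O_1,\dots,O_n$, and a standard Gaussian $G_i$ for each first-stage example. For each candidate $(l,\psi,g)\in[n]\times\mathcal L$, define
$$\hat\phi(X)=\psi(O_l^\top\zeta(X)),\qquad \hat a(X)=\frac{\tau'}\nu\sum_{i\le n_1}\hat\phi(X_i)\kappa(X_i,X),$$
$$\mathrm{score}=\frac1\nu\sum_{i\le n_1}\Big(1-g_{y_i}\big(\hat a(X_i)+G_i,\ \mathrm{gr}(X_i)\big)\Big).$$

4. Select a candidate with probability proportional to $\exp(-\sqrt n\cdot\mathrm{score})$. Pass its $(\hat\phi,g)$ to the second stage.

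**Lemma C.3 (Stability).** *Between neighboring first-stage datasets, $\min(s_1,1)$ changes by $O(1/n)$. If both have $s_1<1$, step 3 can be coupled so that, for every candidate, $\hat\phi$ changes uniformly by $O(1/n)$ and the selection probability changes by a factor $e^{o(1)}$.*

*Proof.* If both sizes are at least $2\nu$, both truncated statistics equal $1$. Otherwise the sizes are $O(n)$. Deleting an example passes to a submatrix, so no $\sigma_j$ increases, while $\sum_j\sigma_j^2$ drops by $O(1/n)$. Each $\sigma_j^2$ therefore changes by $O(1/n)$.

Now suppose both statistics are below $1$. Let $\Pi$ project onto the $P$ coordinates of the deleted example. Pad the smaller dataset's matrices with zeros, so that $K'=(I-\Pi)K(I-\Pi)$. Write $KQ=Q\Lambda$, where all singular values of $\Lambda$ exceed $\lambda/2$. Since $\|\Pi K\|=O(n^{-1/2})$,
$$\|\Pi Q\|=\|\Pi KQ\Lambda^{-1}\|=O(n^{-1/2}).$$
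For $Q^\circ=(I-\Pi)Q$, this gives
$$K'Q^\circ=Q^\circ\Lambda-(I-\Pi)(K\Pi)(\Pi Q)=Q^\circ\Lambda+O(1/n).$$
The projection $\Pi'=I-Q'Q'^\top$ commutes with $K'$, and $\Pi'K'$ has operator norm below $\lambda/4$. Applying $\Pi'$ yields
$$\tfrac\lambda2\|\Pi'Q^\circ\|\le\tfrac\lambda4\|\Pi'Q^\circ\|+O(1/n).$$
Thus $\|\Pi'Q^\circ\|=O(1/n)$. Also $Q^{\circ\top}Q^\circ=I+O(1/n)$. So the orthogonal polar factor $O_0$ of $Q'^\top Q^\circ$ satisfies $\|Q^\circ-Q'O_0\|=O(1/n)$.

For any input $X$, the matrix $\kappa=\kappa(X_{\rm ref},X)$ has $\|\Pi\kappa\|\le P$ and $\|\kappa\|=O(\sqrt n)$. Therefore
$$\zeta(X)-O_0^\top\zeta'(X)=\nu^{-1/2}\big[(\Pi Q)^\top\Pi\kappa+(Q^\circ-Q'O_0)^\top\kappa\big]=O(1/n).$$
Use the matrices $O_0O_l$, which are again independent and Haar, on the smaller dataset. Keep the same $G_i$. Then $\hat\phi$, $\hat a$ and the scores all change by $O(1/n)$, and the selection probabilities change by factors $e^{O(n^{-1/2})}$. ∎

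For $\omega=(O,\psi,g)$ with $O$ orthogonal, define
$$A_\omega=\tau'\,\mathbb E[\psi(O\Sigma^{1/2}Z)Z^\top],\qquad \mathrm{err}(\omega)=\mathbb E\big[1-g_y(A_\omega Z+G,\ Z^\top Z)\big].$$

**Lemma C.4 (Accuracy).** *If $\Sigma\succeq\lambda I$, then with probability $1-o(1)$ the test passes and the selected candidate has the following properties. For some $\hat\omega=(O,\psi,g)$ independent of the test example, $\hat\phi(X_i)=\psi(O\Sigma^{1/2}Z_i)+o(1)$ uniformly over all training examples, and*
$$\mathrm{err}(\hat\omega)\le\min_{(\psi,g)\in\mathcal L}\mathrm{err}(I,\psi,g)+o(1).$$

*Proof.* All estimates hold with probability $1-o(1)$. Let $\mathbf Z$ concatenate the first-stage latents. Then $n_1/\nu=1+o(1)$ and $\mathbf Z\mathbf Z^\top/\nu=\Sigma+o(1)$. By (1), $K=\mathbf Z^\top\mathbf Z/\nu+o(1)$ in Frobenius norm, with the diagonal contributing $O(n^{-1/2})$. Hence $s_1=o(1)$.

By the Davis–Kahan theorem, $Q=\nu^{-1/2}\mathbf Z^\top\Sigma^{-1/2}O_*^\top+o(1)$ for some orthogonal $O_*$ determined by the first-stage inputs and latents. For every training input, $\kappa(X_{\rm ref},X_i)=\mathbf Z^\top Z_i+o(\sqrt n)$. It follows that
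$$\zeta(X_i)=O_*\Sigma^{1/2}Z_i+o(1).$$

Associate candidate $(l,\psi,g)$ with $\omega=(O_l^\top O_*,\psi,g)$. The integrands defining $A_\omega$ and $\mathrm{err}(\omega)$ are bounded and Lipschitz in $O$. A finite net and Hoeffding's inequality give laws of large numbers uniform in $\omega$ and $\mathcal D$. Thus $\hat a(X_i)=A_\omega Z_i+o(1)$ and $\mathrm{score}=\mathrm{err}(\omega)+o(1)$ for all candidates.

One of the $n$ Haar matrices $O_l^\top O_*$ is within $o(1)$ of $I$. Step 4 selects a score within $O(\log n/\sqrt n)$ of the minimum, which finishes the proof. ∎

### C.2 Second Stage

1. Call a second-stage example alive if $\|X_j^\top X_j/d-I\|_{\max}\le2\rho^2$. Scan the pairs $j<l$ in lexicographic order. If both are alive and $\|X_j^\top X_l/d\|_{\max}>2\rho^2$, discard both.

2. Let $J$ be the set of survivors. Put $\mathbf X=d^{-1/2}[X_j]_{j\in J}$ and $\Gamma=\mathbf X^\top\mathbf X=I+H$. Then $\|H\|_{\max}\le2\rho^2=O(1/n)$. Test
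$$s_2=\max\big\{|J|/n-1,\ 4\min(\lambda_{\min}(H),0)^2\big\}.$$
Passing guarantees $|J|<2n$ and $\Gamma\succ I/2$. For empty $J$, take $s_2=0$.

3. Put $\phi_j=\hat\phi(X_j)$ and $F=[\phi_j]_{j\in J}$. Draw independent $e_j\sim q_{\phi_j}$ and put $e=[e_j]_{j\in J}$. Draw $W\in\mathbb R^{k\times d}$ as a standard Gaussian conditioned on
$$W\mathbf X=m'FH+e.\tag{2}$$

4. Output the classifier that draws its label from $g(WX/\sqrt d,\ \mathrm{gr}(X))$.

**Lemma C.5.** *For neighboring second-stage datasets, the sets $J$ differ by the addition or removal of at most one example, and $\min(s_2,1)$ changes by $O(1/n)$.*

*Proof.* View the smaller dataset as the larger one with one example discarded initially. The two vectors indicating who is alive then differ in at most one coordinate. Processing a conflicting pair sends $(1,1)$ to $(0,0)$ and fixes the other three states. This preserves the property of differing in at most one coordinate.

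If both survivor sets have size at least $2n$, both truncated statistics equal $1$. Otherwise removing an example lowers $\|H\|^2$ by $O(1/n)$. By Cauchy interlacing, none of the ordered positive eigenvalues or ordered negative eigenvalues grows in magnitude. So each of their squares changes by $O(1/n)$. ∎

**Lemma C.6 (Privacy).** *For large $n$, the two-stage learner is $(\varepsilon,\delta)$-DP.*

*Proof.* Condition on the assignment of examples to stages.

*The extra example is in the first stage.* Then $J$ and $H$ are unchanged. By Lemma C.1, we may assume both datasets have $s_1<1$. Use the coupling in Lemma C.3 and fix a candidate. If the second test passes, then $\|F-F'\|=O(n^{-1/2})$ and $\|H\|=O(1)$. Lemma C.2 shows that the two laws of (2) satisfy $\approx_0$. Given (2), the laws of $W$ agree. The selection probabilities differ by factors $e^{o(1)}$, so the outputs satisfy $\approx_0$.

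*The extra example is in the second stage.* Condition on the first stage. By Lemmas C.1 and C.5, it suffices to compare survivor sets $J=J'\cup\{i\}$ and $J'$, both with $s_2<1$. Let $\mathbf X$ belong to $J$, and use the subscript $0$ for the block $J'$.

In both runs, the law of $W$ given $W\mathbf X$ is the same conditioned standard Gaussian. We therefore only need to compare the laws of $W\mathbf X$. Subtract the deterministic matrix $(m'F_0H_{00},\ m'F_0H_{0i})$. Under $J$, what remains is
$$\big(e_0+m'\phi_iH_{i0},\ \ e_i+m'\phi_iH_{ii}\big).\tag{3}$$
Under $J'$ we have $W\mathbf X_0=m'F_0\Gamma_{00}+(e_0-m'F_0)$. Gaussian conditioning gives $W\mathbf X_i=(W\mathbf X_0)\Gamma_{00}^{-1}H_{0i}+G\Delta^{1/2}$, where
$$\Delta=I+H_{ii}-H_{i0}\Gamma_{00}^{-1}H_{0i}.$$
So what remains under $J'$ is
$$\big(e_0,\ v+G\Delta^{1/2}\big),\qquad v=(e_0-m'F_0)\Gamma_{00}^{-1}H_{0i}.\tag{4}$$

We connect (3) and (4) in three steps.

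- Since $\|H_{i0}\|=O(n^{-1/2})$ and $\|H_{ii}\|=O(1/n)$, Lemma C.2 gives $(3)\approx_0(e_0,e_i)$.
- The bounded tilt gives $(e_0,e_i)\approx_{\varepsilon'}(e_0,G)$.
- The blocks of $e_0-m'F_0$ are independent, centered and sub-Gaussian. Hence $\|v\|=O(\sqrt{L/n})$ outside probability $O(e^{-L})$. Also $\Delta=I+O(1/n)$. Given such an $e_0$, the log-likelihood ratio between $v+G\Delta^{1/2}$ and $G$ at $u$ is
$$O\big(\|v\|(1+\|u\|)+(1+\|u\|^2)/n\big).$$
Under either law, $\|u\|=O(\sqrt L)$ outside probability $O(e^{-L})$. The log-ratio is then $O(L/\sqrt n)=o(1)$, so $(e_0,G)\approx_0(4)$.

The outputs therefore satisfy $\approx_{\varepsilon'}$. ∎

**Lemma C.7 (Accuracy).** *Uniformly over $\mathcal D$ with $\Sigma\succeq\lambda I$, the test error is at most $\min_{\mathcal L}\mathrm{err}(I,\psi,g)+o(1)$.*

*Proof.* On (1), no example is discarded and $H$ is within $o(1)$ of a positive semidefinite matrix. Also $|J|=(1-\beta+o(1))n$ with probability $1-o(1)$. So the second test passes with probability $1-o(1)$. Solving (2),
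$$W=m'F\mathbf X^\top+(e-m'F)\Gamma^{-1}\mathbf X^\top+G_0(I-\mathbf X\Gamma^{-1}\mathbf X^\top),$$
where $G_0$ is an independent standard Gaussian.

For a test input $X$, put $D=\mathbf X^\top X/\sqrt d$. By (1), $\|D\|=O(n^{-1/2})$. The three terms of $WX/\sqrt d$ behave as follows.

- The first is $m'\rho^2\sum_j\phi_jZ_j^\top Z+o(1)$. Since $m'\rho^2(1-\beta)n\to\tau'$, Lemma C.4 and the uniform law of large numbers make this $A_{\hat\omega}Z+o(1)$ in probability.
- The second is conditionally centered, with second moment $O(1/n)$.
- The third has conditionally independent centered Gaussian rows, with covariance $X^\top X/d-D^\top\Gamma^{-1}D=I+o(1)$.

Finally, $\mathrm{gr}(X)=Z^\top Z+o(1)$. Since $g$ is bounded and Lipschitz, the test error is $\mathbb E\,\mathrm{err}(\hat\omega)+o(1)$. Apply Lemma C.4. ∎

**Proof of Theorem 4.5.** Enumerate a countable family of efficiently computable Lipschitz pairs $(\psi,g)$ that is dense among continuous pairs under locally uniform convergence. Piecewise linear maps with rational coefficients suffice. Let learner $j$ use the first $j$ pairs and $\beta=\lambda=1/(j+2)$.

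Choose increasing integers $n_j$ so that, for all $n\ge n_j$, learner $j$ is private and the $o(1)$ in Lemma C.7 is at most $1/j$. These integers do not depend on $\mathcal D$. Each learner uses a number of arithmetic and sampling operations that is polynomial in $n$ and the input size, with exponent independent of $j$. Enlarge $n_j$ to exceed the leading constant. Let $\mathcal A_n$ be learner $j$ for $n_j\le n<n_{j+1}$, and a fixed classifier for smaller $n$.

Fix $\mathcal D$. Eventually $\Sigma\succeq\lambda I$, and $\tau'\to\tau$. For every pair in the family,
$$\limsup_n\mathrm{Err}(\mathcal A_n)\le\mathbb E\big[1-g_y(AZ+G,\ Z^\top Z)\big],\qquad A=\tau\,\mathbb E[\psi(\Sigma^{1/2}Z)Z^\top].$$
By dominated convergence, this holds for all continuous pairs. Continuous randomized rules are dense in $L^1$ among all rules, so the infimum over $g$ is $B(A)$. Since $\Sigma$ is invertible, the maps $Z\mapsto\psi(\Sigma^{1/2}Z)$ are dense in $L^1(\mathcal D)$ among measurable maps into the unit ball. Continuity of $B$ makes the infimum over $\psi$ equal to $R_{\mathcal D}(\tau)$. ∎

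## D Noise Memorization

We use the insertion identity for Poisson samples. Let $S^+$ be $S$ with a fresh example inserted at a uniformly random position $i^+$. Since $j\,\mathbb P(N=j)=n\,\mathbb P(N=j-1)$,
$$\mathbb E\sum_{i=1}^Nf(V,S,i)=n\,\mathbb Ef(V,S^+,i^+)\tag{5}$$
for integrable $f$. Write $(Z,\Xi)$ for the latent and noise of the fresh example, and $h^+=\mathcal A(S^+)$. The pair $(Z,\Xi)$ is independent of $(h,V)$.

**Lemma D.1.** *With $w(\Theta)=\mathbb E\|\Theta Z\|$,*
$$\mathbb E\sup_{\|\Theta\|\le1}\Big(\frac1n\sum_{i=1}^N\|\Theta Z_i\|-w(\Theta)\Big)\le3n^{-1/4}.$$

*Proof.* Let $\alpha=n^{-1/4}$ and $\chi(u)=\sqrt{u+\alpha^2}-\alpha$. On $u\ge0$, this function is $1/(2\alpha)$-Lipschitz and $\sqrt u-\alpha\le\chi(u)\le\sqrt u$. Also $\|\Theta Z\|^2=\langle\Theta^\top\Theta,ZZ^\top\rangle$, where both matrices have norm at most $1$.

Given $N$, symmetrization and the contraction inequality give
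$$\mathbb E\sup_\Theta\sum_{i\le N}\big(\chi(\|\Theta Z_i\|^2)-\mathbb E\chi(\|\Theta Z\|^2)\big)\le\frac1\alpha\,\mathbb E\Big\|\sum_{i\le N}\pm Z_iZ_i^\top\Big\|\le\frac{\sqrt N}\alpha,$$
where the signs are independent and uniform. The quantity in the lemma is therefore at most $n^{-1}\mathbb E[N\alpha+\sqrt N/\alpha+|N-n|]\le3n^{-1/4}$. ∎

**Proof of Theorem 4.6.** Abbreviate $m=m(\varepsilon)$ and $t=t_\varepsilon\ge0$. Let $\Theta=\Theta(h,V)$ be the unit matrix pointing to $M/n$ from its projection onto $m\mathcal K_d$, and zero if the two coincide. Fix a measurable version with norm at most $1$ everywhere. By Lemma A.1,
$$\mathrm{dist}(M/n,m\mathcal K_d)=\langle\Theta,M/n\rangle-m\,w(\Theta).$$
Define $f(\Theta;Z,\Xi)=\langle\Xi,\Theta Z\rangle-t\|\Theta Z\|$. By Definition 4.1 and (5),
$$\mathbb E\langle\Theta,M/n\rangle=\mathbb Ef\big(\Theta(h^+,V);Z,\Xi\big)+\frac tn\,\mathbb E\sum_{i\le N}\|\Theta Z_i\|.\tag{6}$$

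Condition on $V$, both datasets and $(Z,\Xi)$. As a function of the output, $f$ is then bounded in absolute value by $\|\Xi\|+t$. Apply privacy in one direction to its positive part $f_+$, and in the other direction to its negative part $f_-$. This gives
$$\mathbb Ef\big(\Theta(h^+,V);Z,\Xi\big)\le\mathbb E\big[(e^\varepsilon f_+-e^{-\varepsilon}f_-)\big(\Theta(h,V);Z,\Xi\big)\big]+2\delta(\sqrt{dP}+t).$$
On the right, given $(\Theta,Z)$, the variable $f$ has the law of $\|\Theta Z\|(\gamma-t)$. By Lemma A.3, the expectation there equals
$$\mathbb E[r_\varepsilon(\gamma)(\gamma-t)]\cdot\mathbb Ew(\Theta)=(m-t)\,\mathbb Ew(\Theta).$$
Substituting into (6) and using Lemma D.1,
$$\mathbb E\,\mathrm{dist}(M/n,m\mathcal K_d)\le t\,\mathbb E\Big[\frac1n\sum_{i\le N}\|\Theta Z_i\|-w(\Theta)\Big]+2\delta(\sqrt{dP}+t)\le\eta.$$
The error bound follows from Proposition 4.3 with $\mathcal C=\tau\mathcal K_d$, together with Lemma A.1. ∎

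**Proof of Corollary 4.8.** Let $\Theta(h,V)=M/\|M\|$, taken to be zero when $M=0$. By (5),
$$\mathbb E\|M\|=n\,\mathbb E\langle\Xi,\Theta(h^+,V)Z\rangle.$$
With $h$ in place of $h^+$, the inner product is conditionally centered Gaussian with variance at most $1$. The relative entropy of $(h^+,V,Z,\Xi)$ from $(h,V,Z,\Xi)$ is at most $\mu^2/2$. Lemma A.2 gives $\mathbb E\|M\|\le n\mu$. Apply Proposition 4.3 with $\mathcal C=\{0\}$ and $\tau=0$. ∎
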